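# Low-Tubal-Rank Tensor Completion in Truly Sublinear Time from Nearly Minimal Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized sketching has reduced the cost of tensor recovery under the tensor singular value decomposition (T-SVD), but the resulting methods still transform every tube. They therefore need at least as many operations as the tensor has entries, however few are observed. This article shows that this cost is avoidable. Consider the Fourier-based T-SVD of an $n\times n\times n_3\times\cdots\times n_d$ tensor of fixed order, with $\ell=n_3\cdots n_d\le n^{O(1)}$ and $N=n^2\ell$ entries. Suppose that it has T-SVD rank $r\le n^{1/4}$ and standard incoherence $\mu$, with $\mu r\le\sqrt n$. Then $O(\mu rn\ell\log N\log(N/\varepsilon))$ uniformly random entries suffice to compute its factors to relative error $\varepsilon$, with high probability, in $O(N^{1-\delta}\log(1/\varepsilon))$ arithmetic operations. No condition number appears. The main tool is a faster t-product for arbitrary sparse tensors. It also gives sublinear-time truncated T-SVD and one-bit completion when the data are sufficiently sparse. The constant $\delta>0$ is very small and is not computed.

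## I. Introduction

Videos, hyperspectral images and light fields now reach sizes at which merely storing them is expensive. Tensors are their natural format, and recovering a tensor from a small fraction of its entries is a basic task. The T-SVD [2], [3] is a widely used model for this task, because it reduces tensor algebra to matrix algebra in a transform domain.

T-SVD completion methods fall into two groups. Factorization methods alternate between two thin factors [5]. Regularization methods repeatedly threshold singular values, using the tensor nuclear norm [3], [4] or a nonconvex penalty. Qin, Wang, Hou and Wang [1] accelerate the thresholding step by randomized compression and report large speed-ups, at sampling rates as low as 0.5%. Their work raises the question of how far such acceleration can go.

For matrices, an iterate is a low-rank matrix plus a sparse one, and the full matrix is never formed [8]. For tensors, this approach meets an obstacle: *the observations are sparse in the original domain, whereas the rank is low in the transform domain.* With $m$ observations, passing between the two costs at least $N$ by Fourier transforms, or $mr\ell$ by direct convolution. Since $m\gtrsim rn\ell$, both costs are $\Omega(N)$ once $\ell\ge n$. For example, an incoherent $n\times n\times n$ tensor of T-SVD rank one is determined by about $n^2$ random entries. Yet both methods take $n^3$ operations just to check a candidate solution against them.

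Sampling whole tubes or slices [4], [6], [7] removes the obstacle by changing the observations. Input-sparsity sketches [9] give Frobenius-norm guarantees, which are too weak here because the sampling noise dominates that norm. To the best of my knowledge, no earlier method completes such tensors from a nearly minimal uniform sample in $N^{1-\Omega(1)}$ operations when $\ell\ge n$.

The main contributions are as follows. Throughout, the order is fixed, $\ell\le n^{O(1)}$ and $r\le n^{1/4}$.

1. **Sparse t-products.** For every $\eta>0$, any $m$ entries of a t-product with inner dimension $r$ can be computed in $O(mrn^\eta+N^{1-\delta})$ operations. The same holds for the product of a sparse tensor and a thin one. This yields a fast truncated T-SVD with spectral-norm guarantees (Theorems III.1 and III.2).

2. **Thresholding.** On a fresh sample of an incoherent tensor, one step of soft, firm, MCP or SCAD thresholding halves the error, regardless of the condition number (Theorem IV.2).

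3. **Recovery.** Completion from nearly minimal samples and dithered one-bit completion both take truly sublinear time (Theorems V.1 and V.3). Under a stronger incoherence condition, more samples reduce the time further (Theorem V.2).

The first contribution uses the non-rigidity of Fourier matrices, due to Dvir and Liu [10], and Coppersmith's rectangular matrix multiplication [11]. Applied directly to a long transform, the rank reduction in [10] is only subpolynomial. The key step here is to apply it to one transform of *constant* size and to lift the problem to a Kronecker power of that transform. The saving per digit then outweighs the cost of carries.

Several ingredients have precedents.

- Expansions of Kronecker powers appear in the rigidity literature [10], [12].
- Batching low-rank computations by rectangular multiplication is familiar from [13].
- As I recall it, a 2026 preprint of Alman and Vassilevska Williams uses a related split into shared and private terms to compute selected entries of thin matrix products. No result of it is used here.
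- The second contribution adapts the series expansion of Jain and Netrapalli [14] and the leave-one-out method.

Nearly minimal sample bounds are already known for convex T-SVD completion [3], [4] and for nonconvex matrix completion [15]. The advance claimed here is the running time. All proofs are in the Supplementary Material.

## II. Notations and Preliminaries

Let $\mathbb T=\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_d}$, $\ell=|\mathbb T|$ and $N=n^2\ell$. Tensors are complex, with entries $\mathcal X(i,j,t)$ for $t\in\mathbb T$. The vector $\mathcal X(i,j,:)$ is a *tube*. The arrays $\mathcal X(i,:,:)$ and $\mathcal X(:,j,:)$ are the *slices*. The *faces* are the matrices
$$\hat X(\omega)=\sum_{t\in\mathbb T}e^{-2\pi\mathrm i\sum_a\omega_at_a/n_a}\,\mathcal X(:,:,t),\qquad\omega\in\mathbb T.$$
Write $\operatorname{avg}_\omega$ for the mean over $\mathbb T$, and put $\|\mathcal X\|=\max_\omega\|\hat X(\omega)\|$. Then
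$$\|\mathcal X\|_F^2=\operatorname{avg}_\omega\|\hat X(\omega)\|_F^2,\qquad|\mathcal X(i,j,t)|\le\operatorname{avg}_\omega|\hat X_{ij}(\omega)|.\tag{1}$$
The first identity also holds for each slice separately.

**Definition II.1 (T-product and rank [2], [3]).** The t-product is
$$(\mathcal A*\mathcal B)(i,j,t)=\sum_u\sum_{s\in\mathbb T}\mathcal A(i,u,s)\,\mathcal B(u,j,t-s).$$
Its faces are $\hat A(\omega)\hat B(\omega)$. The T-SVD rank, or tubal rank, of a tensor is the largest rank of a face. *Rank-$r$ factors* of $\mathcal Y$ are tensors $\mathcal A\in\mathbb C^{n\times r\times\mathbb T}$ and $\mathcal B\in\mathbb C^{r\times n\times\mathbb T}$ with $\mathcal Y=\mathcal A*\mathcal B$.

**Definition II.2 (Incoherence [4]).** Let $\mathcal L$ have T-SVD rank at most $r$. Let $U(\omega)$ and $V(\omega)$ be orthonormal bases of the column and row spaces of its faces. For $\mu\ge1$, $\mathcal L$ is *$\mu$-incoherent* if, for all $i$,
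$$\operatorname{avg}_\omega\|e_i^*U(\omega)\|^2\le\nu,\qquad\operatorname{avg}_\omega\|e_i^*V(\omega)\|^2\le\nu,\qquad\nu:=\mu r/n\le1.$$
It is *facewise* $\mu$-incoherent if the bounds hold for every $\omega$ without averaging.

The notation $\Omega\sim\operatorname{Ber}(p)$ means that each position belongs to $\Omega$ independently with probability $p$. The operator $P_\Omega$ sets all other entries to zero.

Costs count exact arithmetic and indexing operations. Gaussian samples have unit cost and, as usual, the SVD of an $r\times n$ matrix is charged $O(nr^2)$. The symbol $\tilde O$ hides powers of $\log(N/\varepsilon)$, and $n$ is assumed large.

**Proposition II.1 (Dvir and Liu [10]).** For all $\rho,\gamma>0$ and all sufficiently large $Q$, the $Q\times Q$ Fourier matrix equals $R+S$, where $\operatorname{rank}R\le\rho Q$ and each row of $S$ has at most $Q^\gamma$ nonzero entries.

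**Proposition II.2 (Coppersmith [11]).** For every $\zeta>0$, a bilinear algorithm multiplies an $n\times n^{0.29}$ matrix by an $n^{0.29}\times n$ matrix in $O(n^{2+\zeta})$ operations.

## III. Fast Sparse High-Order Tensor Approximation

### A. Proposed Algorithms

Fix a large constant $Q$, and put $b=\lfloor Q/2\rfloor$. Write the coordinate $t_a\in\{0,\dots,n_a-1\}$ with $k_a=\lceil\log_bn_a\rceil$ digits in base $b$, and let $k=\sum_ak_a$. *Lift* each tube to a function on $\mathbb Z_Q^k$ by placing its entries at their digit strings and zeros elsewhere.

Let $X(t)$ be the set of strings in $\{0,\dots,2b-2\}^k$ whose $a$-th block has base-$b$ value $t_a$ or $t_a+n_a$, for every $a$. These strings account for carries and for wrap-around.

Let $F$ be the inverse Fourier matrix of size $Q$. Proposition II.1 gives $F=R+S$. Factor $R=KM$, where $M$ has at most $\rho Q$ rows. Given an integer $h\ge1$ and a set $I\subseteq[k]$ with $|I|\le h$, define $T_I=\bigotimes_{v=1}^kT_{I,v}$ by
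$$T_{I,v}=\begin{cases}R,&v\in I,\\F,&|I|=h\text{ and }v>\max I,\\S,&\text{otherwise.}\end{cases}$$
These matrices sum to $F^{\otimes k}$. Those with $|I|<h$ have sparse rows, and those with $|I|=h$ have low rank. The parameters are chosen in Supplement A.

**Algorithm 1 (Sampled t-product).** Input: rank-$r$ factors $\mathcal A,\mathcal B$ and a list of positions.

1. Lift the tubes of $\mathcal A$ and $\mathcal B$. Fourier transform them on $\mathbb Z_Q^k$ to obtain matrices $\tilde A(\xi)$ and $\tilde B(\xi)$. Write $c_{ij}(\xi)=(\tilde A(\xi)\tilde B(\xi))_{ij}$. The array $c$ is never tabulated.
2. For each $I$ with $|I|=h$ and all $i,j$, tabulate the array obtained from $c_{ij}$ by applying $M$ in the positions of $I$ and $F$ in the positions after $\max I$. Apply $M$ for all pairs $(i,j)$ together, by rectangular matrix multiplication.
3. For each requested $(i,j,t)$, return $\sum_{x\in X(t)}\sum_{|I|\le h}(T_Ic_{ij})(x)$. Evaluate the terms with $|I|<h$ directly, and the others from the tables.

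Running this computation backwards multiplies a sparse tensor by a thin one. Randomized subspace iteration [16] can then be run on all faces at once without forming any of them.

**Algorithm 2 (Implicit randomized T-SVD).** Input: an integer $q$ and $\mathcal H=\mathcal A*\mathcal B+\mathcal S$, with rank-$r$ factors and sparse $\mathcal S$.

1. For each $\omega$, draw an $n\times r$ standard complex Gaussian matrix $G(\omega)$.
2. Compute $(\hat H\hat H^*)^q\hat HG$ for all $\omega$, using $2q+1$ t-products.
3. Find an orthonormal basis $Z(\omega)$ of each range. Return $Z(\omega)$ and $Z(\omega)^*\hat H(\omega)$.

### B. Theoretical Complexity and Error Analysis

**Assumption III.1.** The order $d\ge3$ and a number $c\ge1$ are fixed, $\ell\le n^c$, and $r\le n^{1/4}$.

Some bound on $\ell$ is necessary for a cost of $N^{1-\delta}$, since the factors already contain at least $N/n$ numbers.

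**Theorem III.1.** Under Assumption III.1, for every $\eta>0$ there is $\delta>0$ such that each of the following can be computed exactly and deterministically in
$$O(mrn^\eta+N^{1-\delta})\tag{2}$$
operations:

- (a) any $m$ prescribed entries of $\mathcal A*\mathcal B$, given rank-$r$ factors;
- (b) the products $\mathcal S*\mathcal A$ and $\mathcal B*\mathcal S$, for any $n\times n\times\mathbb T$ tensor $\mathcal S$ with $m$ nonzero entries.

**Theorem III.2.** Under Assumption III.1, if $\mathcal S$ has $m$ nonzero entries, Algorithm 2 costs $O(q+1)$ times (2). For $0<\varepsilon<1$, some $q=O(\varepsilon^{-1}\log N)$ gives
$$\|\hat H-ZZ^*\hat H\|\le(1+\varepsilon)\,\sigma_{r+1}(\hat H)$$
for every face, with probability at least $1-2N^{-4}$.

**Remark III.1.** Fast matrix multiplication cannot be avoided in Theorem III.1. Take $d=3$, $\ell=n$ and $r=1$, with $\mathcal S$ supported on $t=0$. Then $\mathcal S*\mathcal A$ is an arbitrary product of two $n\times n$ matrices, and (2) is subcubic for $\eta<1$.

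## IV. Generalized Nonconvex Tensor Thresholding

### A. Thresholding Rules

**Assumption IV.1.** The function $f:[0,\infty)\to[0,\infty)$ is fixed and Lipschitz. It vanishes on $[0,1]$ and satisfies $x-1\le f(x)\le x$.

This covers soft thresholding and the firm, MCP and SCAD rules. Put $f_\tau(x)=\tau f(x/\tau)$. For a matrix $H$, the matrix $f_\tau(H)$ is obtained by applying $f_\tau$ to the singular values.

### B. Fast Solver and Contraction

Let $\mathsf D_\tau(\mathcal H)$ be the tensor with faces $Zf_\tau(Z^*\hat H)$, where $Z$ comes from Algorithm 2 with $q=\lceil C_f\log N\rceil$. Here $C_f$ is a sufficiently large constant depending on $f$. The result is stored as rank-$r$ factors.

**Theorem IV.1.** Suppose that $\sigma_{r+1}(\hat H(\omega))\le\tau/4$ for all $\omega$. With probability at least $1-2N^{-4}$, every face of $\mathsf D_\tau(\mathcal H)$ is within $\tau/N$ of $f_\tau(\hat H(\omega))$ in Frobenius norm.

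Errors will be measured by
$$\|\mathcal E\|_\nu=\max\Big\{\nu^{-1/2}\max_{\text{slices}}\|\text{slice of }\mathcal E\|_F,\ \ \nu^{-1}\max_{i,j,t}|\mathcal E(i,j,t)|\Big\}.$$

**Theorem IV.2.** There is an absolute constant $C_0$ with the following property. Let $\mathcal L$ be $\mu$-incoherent of T-SVD rank at most $r$. Let $\mathcal Y$ be fixed, with $\|\mathcal L-\mathcal Y\|_\nu\le\Delta$. Draw $\Omega\sim\operatorname{Ber}(p_0)$, where $p_0=C_0\nu\log N\le1$, and set
$$\mathcal Y^+=\mathsf D_{\Delta/200}\big(\mathcal Y+p_0^{-1}P_\Omega(\mathcal L-\mathcal Y)\big).$$
Then $\|\mathcal L-\mathcal Y^+\|_\nu\le\Delta/2$ with probability at least $1-4N^{-4}$.

## V. Typical Applications

### A. Unquantized Tensor Recovery

Let $T=\lceil\log_2(2N/\varepsilon)\rceil$. A $\operatorname{Ber}(p)$ sample with $p\ge(T+1)p_0$ yields independent $\operatorname{Ber}(p_0)$ samples $\Omega_0,\dots,\Omega_T$. To obtain them, first thin the sample to rate $1-(1-p_0)^{T+1}$. Then assign each remaining position to a $\operatorname{Ber}(p_0)$ subset of the rounds, conditioned to be nonempty.

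**Algorithm 3 (Completion).**

1. Set $\mathcal Y_0=0$ and $\Delta_0=2\sqrt\ell\,\|P_{\Omega_0}\mathcal L\|_F/p_0$.
2. For $s=1,\dots,T$, evaluate $\mathcal Y_{s-1}$ on $\Omega_s$ by Algorithm 1, and set
$$\mathcal Y_s=\mathsf D_{\Delta_{s-1}/200}\big(\mathcal Y_{s-1}+p_0^{-1}P_{\Omega_s}(\mathcal L-\mathcal Y_{s-1})\big),\qquad\Delta_s=\Delta_{s-1}/2.$$
3. Return the factors of $\mathcal Y_T$.

**Theorem V.1 (Main theorem).** Let $\mathcal L$ be $\mu$-incoherent of T-SVD rank at most $r$, with $\mu$ and $r$ known. Let $0<\varepsilon\le1/2$. Observe $\mathcal L$ on $\Omega\sim\operatorname{Ber}(p)$, where
$$p\ge C\,\frac{\mu r}{n}\log N\log\frac N\varepsilon$$
for a sufficiently large absolute constant $C$. With probability at least $1-TN^{-3}$, both of the following hold.

- (a) The output satisfies $\|\mathcal Y_T-\mathcal L\|_F\le\varepsilon\|\mathcal L\|_F$.
- (b) Under Assumption III.1 and $\mu r\le\sqrt n$, Algorithm 3 takes $O(N^{1-\delta}\log(1/\varepsilon))$ operations, where $\delta=\delta(d,c)>0$.

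Tensors of T-SVD rank $r$ have $\Theta(rn\ell)$ degrees of freedom. For bounded $\mu$, the required sample size is therefore optimal up to the two logarithms.

**Theorem V.2 (More samples, less time).** Let $\mathcal L$ be facewise $\mu$-incoherent, and let $p$ be as in Theorem V.1, with a larger constant $C$. With probability $1-O(TN^{-2})$, rank-$r$ factors with relative error $\varepsilon$ can be computed in
$$\tilde O(\mu r^2n\ell/p)$$
operations, using only FFTs and classical linear algebra. If $d$ and $c$ are fixed, $\ell\le p^{-c}$ and $\mu r\le p^{-1/4}$, then Theorem III.1 reduces this to
$$\tilde O\big(n\ell\,(\mu r/p)^{1-\delta}\big),\qquad\delta=\delta(d,c)>0.$$

For fixed $p$, $\mu$ and $r$, the first bound is linear in the size of the factors, up to logarithms. At the smallest admissible $p$ it gives no polynomial saving over $N$, and Theorem V.1 is needed.

### B. Quantized Tensor Recovery

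Let $\mathcal L$ be real. Following the dithered model in [1], observe
$$y_z=\operatorname{sign}(\mathcal L(z)+\epsilon_z+\xi_z),\qquad z\in\Omega\sim\operatorname{Ber}(p).$$
The noise $\epsilon_z$ is centered and satisfies $|\mathcal L(z)+\epsilon_z|\le\theta$. The dither $\xi_z$ is uniform on $[-\theta,\theta]$. All these variables are independent.

Let $\mathcal S$ equal $\theta y_z/p$ on $\Omega$ and zero elsewhere. Thresholding $\mathcal S$ is the tensor form of the estimator of Koltchinskii, Lounici and Tsybakov [17].

**Theorem V.3.** Suppose that Assumption III.1 holds, $\mathcal L$ has T-SVD rank at most $r$, and $m=pN$ satisfies $n\ell\log N\le m\le N/\sqrt n$. Take $\tau=C\theta\sqrt{n\ell\log N/p}$, with $C$ sufficiently large. With probability at least $1-N^{-3}$, the factors of $\mathsf D_\tau(\mathcal S)$ are computed in $O(N^{1-\delta})$ operations, and
$$\frac1N\|\mathsf D_\tau(\mathcal S)-\mathcal L\|_F^2=O\Big(\theta^2\,\frac{rn\ell\log N}{m}\Big).$$
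No incoherence is required.

## VI. Conclusions and Future Work

Under the stated size, rank and incoherence conditions, T-SVD completion from a nearly minimal random sample is polynomially cheaper than a single pass over the full tensor.

The result has three limitations. First, the exponent $\delta$ is tiny and the constants are very large, so Algorithm 1 is not a practical method. Second, only the Fourier transform and exact arithmetic are treated. Third, the dense multipliers in the ADMM scheme of [1] are not covered. Theorems III.2 and IV.1 do apply to the gradient tensors of any $\mathcal A*\mathcal B+\mathcal S$, since these have the same form.

The main open question is the true exponent. For $n\times n\times n$ tensors of constant rank and incoherence, with nearly minimal samples, the cost now lies between $n^2$ and $n^{3-\Omega(1)}$.

## Supplementary Material

### A. Proof of Theorem III.1

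**Parameters.** Put
$$\gamma=\min\{\eta/4,\,1/25\},\qquad\rho=(4\cdot6^{2c})^{-1/\gamma}.$$
Choose a constant $Q\ge2^{8c/\gamma}$ for which Proposition II.1 gives rank at most $\rho Q$ and row sparsity at most $s:=Q^{\gamma/c}$. The proposition applies to $F$, which is a scaled row permutation of the Fourier matrix. Note that $\rho$ is chosen before $Q$. Set
$$\Lambda=\log_Qn,\qquad h=\lfloor\gamma\Lambda\rfloor,\qquad\zeta=1/\log_2Q.$$
Implied constants below may depend on $d$, $c$ and $\eta$.

Since $b\ge\sqrt Q$, we have $k\le2c\Lambda+d$. Also $Q\le3b$ and $b^k\le b^d\ell$. Therefore
$$Q^k=O(3^k\ell),\qquad4^k=O(n^{\gamma/2}),\qquad Q^h\le n^\gamma,\qquad s^k=O(n^{2\gamma}).\tag{3}$$
The choice of $\rho$ gives
$$6^k\rho^h=O\big((6^{2c}\rho^\gamma)^\Lambda\big)=O(4^{-\Lambda})=O(n^{-2\zeta}).\tag{4}$$

**Correctness.** Two digits sum to at most $2b-2<Q$. Hence adding two lifted indices in $\mathbb Z_Q^k$ causes no wrap-around, and the base-$b$ values of their blocks add. Two elements of $\mathbb T$ sum to $t$ exactly when their $a$-th coordinates have integer sum $t_a$ or $t_a+n_a$ for every $a$. The convolution theorem now gives
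$$(\mathcal A*\mathcal B)(i,j,t)=\sum_{x\in X(t)}(F^{\otimes k}c_{ij})(x).$$

Expand $(R+S)^{\otimes k}$ according to the set of positions that carry $R$. Keep the sets of size less than $h$ as they are. Group all other sets by their $h$ smallest elements $I$. Summing within a group restores $R+S=F$ in each position after $\max I$. Thus
$$F^{\otimes k}=\sum_{|I|\le h}T_I,$$
with at most $2^k$ terms. So Algorithm 1 is correct.

**Cost of step 1.** There are $2nr$ tubes. Transforming one position at a time costs $O(kQ^k)$ per tube. By (3), the total is $O(Nn^{-3/4+\gamma})$.

**Cost of step 2.** Fix $I$ with $|I|=h$, a row index $y$ of $M^{\otimes h}$, and the coordinates of $\xi$ outside $I$. Applying $M$ in the positions of $I$ requires the numbers
$$\sum_{\xi_I}\sum_{u=1}^r\Big(M^{\otimes h}(y,\xi_I)\,\tilde A_{iu}(\xi)\Big)\tilde B_{uj}(\xi),\qquad i,j\in[n].$$
These form one $n\times n$ matrix product with inner dimension $rQ^h\le n^{0.29}$. By Proposition II.2 it costs $O(n^{2+\zeta})$, including the formation of its two factors.

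For each $I$ there are at most $\rho^hQ^k$ such products. Applying $F$ in the later positions then costs $O(k)$ per table entry. By (3) and (4), step 2 costs
$$O(2^k\rho^hQ^kn^{2+\zeta})=O(6^k\rho^hNn^\zeta)=O(Nn^{-\zeta}).$$

**Cost of step 3.** Given the value of a block, each digit is determined modulo $b$ by the lower digits. It therefore has at most two possible values. Hence $|X(t)|\le2^{k+d}$, and $X(t)$ can be listed in $O(k2^k)$ operations.

If $|I|<h$, a row of $T_I$ has at most $Q^hs^k$ nonzero entries. Each needs one value $c_{ij}(\xi)$, which costs $O(r)$.

If $|I|=h$, it remains to apply $K$ in the positions of $I$, and $S$ in the other positions before $\max I$. One output needs at most $Q^hs^k$ table entries.

Each coefficient costs $O(k)$. By (3), one requested entry therefore costs
$$O\big(4^kQ^hs^k(k+r)\big)=O(rn^{4\gamma})=O(rn^\eta).$$
Since $N\le n^{c+2}$, this proves (a) with $\delta=\zeta/(c+2)$.

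**Transposition.** Fix $\mathcal B$, and take the requested positions to be the support of $\mathcal S$. Algorithm 1 is then a linear circuit in the entries of $\mathcal A$, because the algorithm in Proposition II.2 is bilinear. This circuit can be recorded within the bound (2).

Reversing every edge of a linear circuit gives a circuit of the same size for the transposed map. Here the transposed map sends $\mathcal S$ to
$$(i,u,t')\longmapsto\sum_{j,t}\mathcal S(i,j,t)\,\mathcal B(u,j,t-t').$$
This is $\mathcal S*\mathcal B'$, where $\mathcal B'(j,u,t)=\mathcal B(u,j,-t)$ is an arbitrary $n\times r\times\mathbb T$ tensor. Exchanging the first two modes gives multiplication on the other side. This proves (b). ∎

### B. Proofs of Theorems III.2 and IV.1

Products with $\mathcal S$ or its adjoint are covered by Theorem III.1. All other work involves thin tensors only. It costs $O(n\ell r(r+\log N))$ per step, which is absorbed by (2).

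Fix a face $H$, and split its SVD after the first $r$ singular values. Put
$$G_1=V_1^*G,\qquad G_2=V_2^*G,\qquad B=(HH^*)^qH,\qquad\Pi=ZZ^*.$$
A square complex Gaussian matrix satisfies $\Pr\{\sigma_{\min}(G_1)\le x\}\le rx^2$ [18]. Also $\mathbb E\|G_2\|_F^2\le N$. Hence, with probability at least $1-2N^{-4}$, all faces satisfy $\|G_1^{-1}\|\le N^3$ and $\|G_2\|\le N^3$. Assume this event.

We have $(I-\Pi)BG=0$ and
$$B-BGG_1^{-1}V_1^*=U_2\Sigma_2^{2q+1}(V_2^*-G_2G_1^{-1}V_1^*).$$
It follows that
$$\|(I-\Pi)B\|\le2N^6\sigma_{r+1}^{2q+1}.\tag{5}$$
Theorem III.2 follows from (5) and the inequality $\|(I-\Pi)H\|^{2q+1}\le\|(I-\Pi)B\|$ [16, Proposition 8.6].

For Theorem IV.1, suppose that $\sigma_{r+1}\le\tau/4$. For each $\sigma_i>\tau$, inequality (5) gives
$$\sigma_i\|(I-\Pi)u_i\|\le\tau N^616^{-q}.$$
Let $Y$ and $Y'$ be the soft thresholdings of $H$ and $\Pi H$ at level $\tau$. Then
$$x:=\|(I-\Pi)Y\|_F\le\sqrt r\,\tau N^616^{-q}.$$

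The function $J(X)=\frac12\|X-H\|_F^2+\tau\|X\|_*$ is 1-strongly convex, and its minimizer is $Y$. Its minimizer subject to $X=\Pi X$ is $Y'$. Using $\|H-Y\|\le\tau$ and $\|\Pi Y\|_*\le\|Y\|_*$, we obtain
$$\tfrac12\|Y'-Y\|_F^2\le J(\Pi Y)-J(Y)\le\sqrt n\,\tau x+\tfrac12x^2.$$

Finally, let $g(y)=f_\tau(y+\tau)$. Then $f_\tau(H)=g(Y)$ and $Zf_\tau(Z^*H)=g(Y')$. The function $g$ is Lipschitz and $g(0)=0$. Apply its odd extension to Hermitian dilations, and use the fact that Lipschitz functions of Hermitian matrices are Lipschitz in Frobenius norm with the same constant. This gives
$$\|g(Y)-g(Y')\|_F\le\operatorname{Lip}(f)\,\|Y-Y'\|_F.$$
The right side is at most $\tau/N$ when $C_f$ is large. ∎

### C. Proof of Theorem IV.2

**Lemma C.1.** Let $L$ and $W$ be Hermitian matrices with $\|W\|\le\tau/4$. Let $P$ project onto the range of $L$. Extend $f_\tau$ to an odd function, and put
$$Y=f_\tau(L+W),\qquad\alpha_i=\sum_{k\ge0}\|e_i^*(W/\tau)^kP\|.$$
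Then $\|e_i^*(Y-L)\|\le4\tau\alpha_i$ and $|(Y-L)_{ij}|\le3\tau\alpha_i\alpha_j$.

*Proof.* Let $(L+W)X=X\Theta$ collect the orthonormal eigenvectors whose eigenvalues exceed $\tau$ in modulus. Put
$$X_0=LX\Theta^{-1}=X-WX\Theta^{-1}.$$
Then $X_0=PX_0$ and $\|X_0\|\le5/4$. Iterating this identity gives $X=\sum_{k\ge0}W^kX_0\Theta^{-k}$.

Substituting into $Y=Xf_\tau(\Theta)X^*$ yields
$$Y-L=\sum_{k,l\ge0}(W/\tau)^k\,PD_{kl}P\,(W/\tau)^l.\tag{6}$$
Here $D_{kl}=\tau^{k+l}X_0f_\tau(\Theta)\Theta^{-k-l}X_0^*$ for $k+l\ge1$, and $D_{00}=X_0f_\tau(\Theta)X_0^*-L$. Each of these satisfies $D_{kl}=PD_{kl}P$.

Since $|f_\tau(x)|\le|x|$, we have $\|D_{kl}\|\le2\tau$ for $k+l\ge1$. These terms contribute at most $2\tau(16/9-1)=14\tau/9$ to the norm of (6). Also $\|Y-L\|\le5\tau/4$, because $|f_\tau(x)-x|\le\tau$. Hence $\|D_{00}\|\le3\tau$.

Both claims now follow from (6) and $\sum_l4^{-l}=4/3$. ∎

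Call a fixed tensor $\mathcal E$ *admissible* if $\|\mathcal E\|_\nu\le\Delta$. Put
$$\mathcal W=p_0^{-1}P_\Omega\mathcal E-\mathcal E,\qquad w=\Delta/800,\qquad\tau=4w.$$
Let $W(\omega)$ be the $2n\times2n$ Hermitian dilation of the face of $\mathcal W$ at $\omega$. Let $P(\omega)=\operatorname{diag}(UU^*,VV^*)$, which projects onto the range of the dilated face of $\mathcal L$. Each index $i\in[2n]$ corresponds to one slice.

**Lemma C.2.** If $C_0$ is large, then with probability at least $1-2N^{-4}$,
$$\|\mathcal W\|\le w\qquad\text{and}\qquad\operatorname{avg}_\omega\alpha_i(\omega)^2\le16\nu\quad\text{for all }i\in[2n].$$

*Proof.* Each face of $\mathcal W$ is a sum of independent centered matrices of norm at most $\nu\Delta/p_0$. Its variance parameter is at most $\nu\Delta^2/p_0$. The matrix Bernstein inequality [19] and a union bound over the faces give $\Pr\{\|\mathcal W\|>w\}\le N^{-4}$.

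For a family of matrices $A(\omega)$, write
$$|A|_i=\big(\operatorname{avg}_\omega\|e_i^*A(\omega)\|^2\big)^{1/2}.$$
Incoherence says that $|P|_i\le\sqrt\nu$. Let $\kappa=\lceil8\log N\rceil$, and define
$$\beta_k=\sup_{\mathcal E,\,i}\big\|\,|W^kP|_i\,\mathbf 1\{\|\mathcal W\|\le w\}\big\|_{L^\kappa},$$
where $\mathcal E$ ranges over all admissible tensors. We show that $\beta_k\le(2w)^k\sqrt\nu$.

Fix $i$, and let $W'$ be $W$ with row and column $i$ set to zero. It has three useful properties:

- It arises from an admissible tensor, namely $\mathcal E$ with slice $i$ set to zero.
- It is independent of the sampling in slice $i$.
- It satisfies $\|W'(\omega)\|\le\|W(\omega)\|$ for every $\omega$.

Since $W_{ii}=0$, splitting each path at its last visit to $i$ gives
$$e_i^*W^k=(W^k)_{ii}\,e_i^*+\sum_{l=0}^{k-1}(W^l)_{ii}\,(e_i^*W)(W')^{k-1-l}.\tag{7}$$

Condition on $W'$, and put $A=(W')^{k-1-l}P$. The function $\omega\mapsto e_i^*W(\omega)A(\omega)$ is a sum of independent centered vectors, one for each position $z$ in slice $i$. View these vectors in the Hilbert space with the root-mean-square norm over $\omega$. Characters have modulus one, so the vector for $z$ has norm at most
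$$\big|\mathbf 1_{z\in\Omega}/p_0-1\big|\;|\mathcal E(z)|\;\max_j|A|_j.$$

For independent centered Hilbert-space vectors with norms at most $a$ and total variance $v$, the $L^\kappa$ norm of the sum is $O(\sqrt{\kappa v}+\kappa a)$ [20]. The conditional $L^\kappa$ norm is therefore at most
$$C\Big(\sqrt{\kappa\nu/p_0}+\kappa\nu/p_0\Big)\Delta\max_j|A|_j\le\frac w2\max_j|A|_j.$$

Taking the maximum over $j$ costs a factor of at most $(2n)^{1/\kappa}\le2$ in $L^\kappa$. On the event $\|\mathcal W\|\le w$ we have $|(W^l)_{ii}|\le w^l$, and the corresponding event for $W'$ also holds. Thus (7) gives
$$\beta_k\le w^k\sqrt\nu+\sum_{l=0}^{k-1}w^{l+1}\beta_{k-1-l}.$$
Induction from $\beta_0\le\sqrt\nu$ proves the bound on $\beta_k$.

By Minkowski's inequality, the variable $(\operatorname{avg}_\omega\alpha_i^2)^{1/2}\mathbf 1\{\|\mathcal W\|\le w\}$ has $L^\kappa$ norm at most $\sum_k\beta_k/\tau^k\le2\sqrt\nu$. It exceeds $4\sqrt\nu$ with probability at most $2^{-\kappa}$. Since $2n\,2^{-\kappa}\le N^{-4}$, a union bound completes the proof. ∎

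*Proof of the theorem.* Take $\mathcal E=\mathcal L-\mathcal Y$. The input to $\mathsf D_\tau$ is then $\mathcal L+\mathcal W$. Assume the event of Lemma C.2, and apply Lemma C.1 to each dilated face.

By (1) and the Cauchy–Schwarz inequality, exact thresholding leaves an error with slice norms at most $16\tau\sqrt\nu$ and entries at most $48\tau\nu$. Its $\nu$-norm is therefore at most $48\tau<\Delta/4$.

Every face of the input has $\sigma_{r+1}\le w=\tau/4$, so Theorem IV.1 applies. The computational error adds at most $\tau/(N\nu)\le\tau$ to the $\nu$-norm. The total is at most $\Delta/2$. ∎

### D. Proof of Theorem V.1

Incoherence and (1) give $\|\mathcal L\|_\nu\le\|\mathcal L\|$. Apply Lemma C.2 with $\mathcal E=\mathcal L$ and $\Delta=\|\mathcal L\|$. It shows that $\|p_0^{-1}P_{\Omega_0}\mathcal L\|\ge\|\mathcal L\|/2$.

Every tensor satisfies $\|\mathcal X\|\le\sqrt\ell\,\|\mathcal X\|_F$, and $p_0\ge1/n$. Hence
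$$\|\mathcal L\|_\nu\le\Delta_0\le2n\sqrt\ell\,\|\mathcal L\|_F.$$

Each $\Omega_s$ is independent of the preceding rounds. Theorem IV.2 therefore gives $\|\mathcal L-\mathcal Y_s\|_\nu\le\Delta_s$ by induction. Summing over the $n$ horizontal slices yields
$$\|\mathcal L-\mathcal Y_T\|_F\le\sqrt n\,\Delta_T\le2^{1-T}N\|\mathcal L\|_F\le\varepsilon\|\mathcal L\|_F.\tag{8}$$

By Chernoff's bound, $|\Omega_s|\le2p_0N$ except with probability $N^{-4}$. The total failure probability is at most $5(T+1)N^{-4}\le TN^{-3}$.

For (b), one round uses one sampled product and $O(\log N)$ sparse products. Take $\eta=1/8$ in Theorem III.1. Then
$$|\Omega_s|\,rn^{1/8}=O(\mu r^2n^{9/8}\ell\log N)=O(Nn^{-1/8}\log N).$$
After decreasing $\delta$ to absorb powers of $\log N$, the $T$ rounds cost $O(N^{1-\delta}\log(1/\varepsilon))$. ∎

Part (a) did not use Assumption III.1. With ordinary FFTs and matrix products, Algorithm 3 costs $\tilde O(rn^2\ell)$. The proofs also remain valid if the $N$ in the parameters and probability bounds is replaced by any larger number.

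### E. Proof of Theorem V.2

The method completes a cross of small subtensors and joins them by the skeleton formula, as in cross approximation [7].

Let $n'=\lceil C'\mu r\log N\log(N/\varepsilon)/p\rceil\le n$, with $C'$ large. Cover the rows by $\lceil n/n'\rceil$ sets of size $n'$, each uniformly distributed. Cyclic windows of a random permutation have this property. Cover the columns in the same way.

The matrix Chernoff bound for sampling without replacement [21] gives
$$U_I^*U_I\succeq\frac{n'}{2n}\,\mathrm{Id},\qquad V_J^*V_J\succeq\frac{n'}{2n}\,\mathrm{Id}$$
for all these sets $I,J$ and all faces. Each inequality fails with probability at most $re^{-n'/(8\mu r)}\le N^{-5}$. When they all hold, every subtensor $\mathcal L(I,J,:)$ is $2\mu$-incoherent.

Let $I_1$ and $J_1$ be the first row set and the first column set. Run Algorithm 3, with accuracy $\varepsilon/N^2$, on the $O(n/n')$ subtensors with $I=I_1$ or $J=J_1$. Use the original $N$ in its parameters.

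By (8), each run supplies the computable bound $\sqrt{\ell n'}\,\Delta_T$ on its face errors. Let $\epsilon_1$ be the sum of these bounds. Then
$$\epsilon_1\le2n\sqrt\ell\,\varepsilon N^{-2}\|\mathcal L\|_F.$$

Fix a face $L$, and put $M=L_{I_1J_1}$, $A=UU_{I_1}^+$ and $B=(VV_{J_1}^+)^*$. Then
$$L_{:,J_1}=AM,\qquad L_{I_1,:}=MB,\qquad L=AMB,\qquad\|A\|,\|B\|\le\sqrt{2n}.$$
The computed blocks satisfy
$$\|\tilde M-M\|\le\epsilon_1,\qquad\tilde L_{:,J_1}=A\tilde M+E_1,\qquad\tilde L_{I_1,:}=\tilde MB+E_2,$$
with $\|E_1\|,\|E_2\|=O(\sqrt n\,\epsilon_1)$.

Let $M^\dagger$ be the pseudoinverse of $\tilde M$ after discarding its singular values at most $\epsilon_1$. Then $\tilde MM^\dagger$ and $M^\dagger\tilde M$ are orthogonal projections, $\epsilon_1\|M^\dagger\|\le1$, and $\|\tilde MM^\dagger\tilde M-M\|\le2\epsilon_1$. Expanding the product gives
$$\|\tilde L_{:,J_1}M^\dagger\tilde L_{I_1,:}-L\|=O(n\epsilon_1).$$
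The tensor error is thus $O(n^{3/2}\epsilon_1)\le\varepsilon\|\mathcal L\|_F$. Each product has rank at most $r$, and its factors are assembled from those of the blocks in $O(nr^2)$ operations.

With classical arithmetic, the runs cost $\tilde O((n/n')\,rn'^2\ell)=\tilde O(\mu r^2n\ell/p)$ in total.

Under the additional hypotheses, $\ell\le n'^c$, $r\le n'^{1/4}$ and $2\mu r\le\sqrt{n'}$. Theorem V.1(b) then bounds each run by $\tilde O(n'^{2-\delta}\ell)$. The total is $\tilde O(n\ell\,n'^{1-\delta})$. ∎

### F. Proof of Theorem V.3

Uniform dithering gives $\mathbb E[\theta y_z]=\mathcal L(z)$. Hence the entries of $\mathcal S-\mathcal L$ are independent and centered. They have variance at most $\theta^2/p$ and modulus at most $2\theta/p$.

Since $p\ge(\log N)/n$, the matrix Bernstein inequality gives $\|\mathcal S-\mathcal L\|\le\tau/4$ with probability at least $1-N^{-4}$. On this event, each matrix $f_\tau(\hat S)-\hat L$ has rank at most $2r$ and norm at most $5\tau/4$. Theorem IV.1 and (1) now give
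$$\|\mathsf D_\tau(\mathcal S)-\mathcal L\|_F^2=O(r\tau^2),$$
which is the stated error bound.

Except with probability $N^{-4}$, we have $|\Omega|\le2m$, and so $|\Omega|\,rn^{1/8}\le2Nn^{-1/8}$. Theorem III.2 gives the running time, after decreasing $\delta$. ∎
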